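# Limits of Randomizing the Risk Criterion: Noise Width Governs Blind Deep Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho et al. (2023) proposed to explore by acting greedily under a random risk criterion, without estimating epistemic uncertainty. We determine when this principle can explore deeply. Our setting is an episodic MDP with horizon $H$, $S$ states per layer and $A$ actions. Returns lie in $[0,1]$, apart from additive reward noise whose support has width $W$. The agent performs exact backups on a forecast of the MDP. It draws monotone risk criteria *blindly*: symmetrically over states and actions, or independently of the data.

We show that every such agent can suffer linear regret for $\Omega(A^{\min\{H,1/(4W)\}})$ episodes, even with a Bayesian forecast that lacks only one bit. Without noise, no blind randomization beats uniformly random actions by more than a constant factor on our instance. Conversely, let $W>0$ and suppose forecasts never exclude a possible outcome. Then one blind randomization has regret $(2kHSA)^{O(k^2)}T^{3/4}\sqrt{1+\mathrm{Est}_T}$, where $k=\max\{1,\lceil 1/W\rceil\}$ and $\mathrm{Est}_T$ is the cumulative forecast error. Finally, for terminal rewards and monotone scores with values in $[0,1]$, every blind optimistic agent is exponentially slow in the worst case, while a blind pessimistic agent learns in polynomial time.

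## 1 Introduction

Distributional reinforcement learning predicts the whole law of the return [3, 7]. This law mixes the randomness of the environment with the ignorance of the agent, and the two are hard to separate. Several methods therefore use it for exploration as it stands, by changing the agent's attitude toward risk [16, 18, 23].

Cho et al. [6] observed that a fixed optimistic attitude keeps selecting noisy actions. Their algorithm, PQR, draws a new risk criterion at every step, and it performs well on Atari. Their theorems show that the means of the perturbed Bellman iterates converge when the perturbations are summable. These iterates use the true transition law at every state-action pair, so the theorems do not address data collection. The question behind their proposal remains: *can a random attitude toward risk replace an estimate of what the agent does not know?*

The known lower bounds for dithering [20] do not answer it. If risk-adjusted values are backed up, a single risk-seeking evaluation far from the start can redirect the entire policy. This already solves the usual chain environments whenever the forecast gives the final reward some chance. Criteria may also be nonlinear, heavy-tailed, correlated, and tuned to past returns.

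We answer the question for all of these choices at once. The answer depends on the width $W$ of the reward noise, measured against the range of returns. A monotone criterion cannot leave the support of its argument. Hence a sure payoff can be overtaken by at most $W$ per step, and a ladder of about $1/W$ sure payoffs can hide a better policy.

The contributions are the following.

- **A barrier for all blind monotone criteria** (Theorem 3.4). Regret can stay linear for $\Omega(A^{\min\{H,1/(4W)\}})$ episodes, although the total forecast error is at most $\log 2$.
- **A converse for every horizon** (Theorem 3.5). For fixed $W>0$ and forecasts that exclude no possible outcome, blind criteria learn in polynomially many episodes. The degree is $O(1+W^{-2})$. A polynomial guarantee across all scales of a noise law exists if and only if that law is unbounded (Corollary 3.6).
- **An exponential pitfall of optimism** (Theorem 3.7). With terminal rewards and monotone scores in $[0,1]$, blind pessimism can explore deeply and blind optimism cannot.
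- **No barrier at depth one** (Proposition 3.8). In contextual bandits, an entropic criterion with a Cauchy coefficient is minimax optimal up to logarithms.

## 2 Backgrounds & Related works

### 2.1 Distributional RL

An episode passes through $H$ layers of $S$ states each. It starts at a fixed state and ends in a terminal state of value zero. There are $A\ge2$ actions. A *site* is a pair $x=(s,a)$, and there are $N=HSA$ sites.

A *model* $M$ gives each site a finitely supported law $P_x$ of an outcome $(r,s')$. Rewards are nonnegative and sum to at most one along every path of possible outcomes.

The agent observes $r+\zeta$, where $\zeta$ is independent noise with a known, centered, 1-sub-Gaussian law $\nu$. The **width** $W\in[0,\infty]$ is the length of the convex hull of the support of $\nu$. Ordinary bounded-return RL is the case $W=0$.

We write $v(s)$ and $Q^*(x)$ for the optimal values in $M$. We write $J(\pi)$ for the expected return of a policy and $J^*$ for its maximum. Hats denote the same objects in a model $\hat M$.

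### 2.2 Exploration from forecasts

Before episode $t$, a *forecaster* supplies a model $\hat M_t$ based on past observations. The agent then plays a Markov policy $\pi_t$. Following Foster et al. [9], we measure

$$
\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\big(J^*-J(\pi_t)\big),\qquad
\mathrm{Est}_T=\mathbb E\sum_{t\le T}D^2\big(M(\pi_t),\hat M_t(\pi_t)\big).
$$

Here $M(\pi)$ is the law of the observed trajectory, and $D^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ is the squared Hellinger distance.

Since $D^2\le\mathrm{KL}$, log-loss prediction controls $\mathrm{Est}_T$. For example, suppose $M$ lies in a finite class $\mathcal M$ with rewards in $[0,1/H]$. A separate Bayesian predictive for each layer then gives $\mathrm{Est}_T\le H\log|\mathcal M|$.

Our upper bounds are proved one episode at a time. They therefore also hold when $M$ depends on a context revealed before the forecast.

### 2.3 Risk in Distributional RL

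Write $Y\preceq Y'$ if $\mathbb P(Y>y)\le\mathbb P(Y'>y)$ for all $y$.

**Definition 2.1.** A **risk criterion** is a real function $\rho$ of the law of $Y$ with two properties. It is *monotone*: $Y\preceq Y'$ implies $\rho(Y)\le\rho(Y')$. It is *normalized*: $\rho(c)=c$ for constants $c$.

Thus $\rho(Y)$ lies in the convex hull of the support of $Y$. The definition covers quantiles, CVaR, all distortion risk measures, the quantile reweightings of PQR, and certainty equivalents of increasing utilities. Our upper bounds use two examples.

- The entropic criterion [12] is $\mathrm{Ent}_\lambda(Y)=\lambda^{-1}\log\mathbb Ee^{\lambda Y}$.
- The projection criterion is $\mathrm{Proj}_c(Y)=\operatorname{median}\{\operatorname{ess\,inf}Y,\ c,\ \operatorname{ess\,sup}Y\}$.

## 3 Randomized Risk Criteria in Distributional RL

### 3.1 Perturbed operators and blind agents

A *field* assigns a criterion $\rho_x$ to each site. There are two natural ways to turn a field and a forecast into a policy. In both, $(r,s')\sim\hat P_x$ and ties are broken uniformly at random.

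**Definition 3.1.** (Selection Backup, Nested Backup) The **selection backup** is the finite-horizon form of the operator of Cho et al.:

$$
Z(x)\overset D=r+\zeta+Z(s',\pi(s')),\qquad \pi(s)\in\arg\max_a\rho_{s,a}(Z(s,a)).
$$

The **nested backup** [21] also propagates the risk-adjusted value:

$$
Q(x)=\rho_x\big(r+\zeta+V(s')\big),\qquad V(s)=\max_aQ(s,a),\qquad \pi(s)\in\arg\max_aQ(s,a).
$$

The choice of field needs some restriction. An agent that puts the best-case criterion on exactly the rarely visited sites is using epistemic uncertainty, in the manner of R-max [4].

**Definition 3.2.** (Blind Agent) A random field is **symmetric** if its law is unchanged by permuting the states of any one layer, or the actions of any one state. An agent that draws a field in each episode and plays its greedy policy is **blind** if either

1. each field is symmetric conditionally on the past, or
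2. the sequence of fields is drawn in advance, independently of the environment.

The first case includes a shared criterion tuned by any adaptive rule. It also includes i.i.d. criteria with any adaptive schedule, and criteria placed at uniformly random sites. PQR's weights are shared across actions and do not depend on the state, so they are blind.

**Assumption 3.3.** Forecasts exclude no possible outcome: $\operatorname{supp}P_x\subseteq\operatorname{supp}\hat P_{t,x}$ for all $x$ and $t$.

Bayesian predictives over a finite class containing $M$ satisfy this almost surely.

### 3.2 A barrier to deep exploration

**Theorem 3.4.** (Exploration Barrier) Consider a blind agent in one of two cases.

- (a) It uses the selection backup, and the noise is arbitrary. Set $L=H$.
- (b) It uses the nested backup, and $W<\infty$. Set $L=\min\{H,\,1+\lfloor1/(4W)\rfloor\}$, so that $L=H$ if $W=0$.

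For every $T$, there are a model with $S=2\lceil400L^3\log A\rceil+1$ and a Bayesian forecaster satisfying Assumption 3.3 such that

$$
\mathrm{Est}_T\le\log2,\qquad \mathrm{Reg}_T\ \ge\ \frac1{16}\min\big\{T,\ \lfloor A^L/8\rfloor\big\}.
$$

In this model, a symmetric field first finds the one unknown reward with probability at most $2A^{-L}$ per episode. Uniformly random actions find it with probability at least $0.9A^{-L}$.

Case (a) is a short symmetry argument, and case (b) is the main content. The failure is not caused by a lack of information. For $W=0$, the E2D algorithm [9] has regret $O(\sqrt{H^3SA\,T\,\mathrm{Est}_T})$ using the same forecaster.

### 3.3 An algorithm for noise of positive width

Let $W>0$, $k=\max\{1,\lceil1/W\rceil\}$ and $w=1/k$. Fix $u\in[0,w]$ such that $[-u,w-u]$ lies in the convex hull of the support of $\nu$.

A **pattern** consists of:

- a window of layers $h_0\le h\le h_1$;
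- at most $60k^2$ *marked* sites in the window;
- a level $c_x\in\frac w4\mathbb Z\cap[0,21]$ for each marked site.

Unmarked sites in the window have level $c_x=0$.

> **Algorithm 1** (one episode)
>
> **Input:** forecast $\hat M_t$, rate $\varepsilon\in(0,1]$.
>
> 1. With probability $1-\varepsilon$, use the mean at every site.
> 2. Otherwise draw a pattern uniformly at random.
>    - Before the window, use $\mathrm{Ent}_\lambda$ with $\lambda=\frac12\log(2NS/\varepsilon)$.
>    - At a site $x$ in layer $h$ of the window, use $\mathrm{Proj}_{c_x-(h_1+1-h)u}$.
>    - After the window, use the mean.
> 3. Play the greedy policy of the nested backup.

The fields of Algorithm 1 are both symmetric and independent of the data.

**Theorem 3.5.** (Converse) Let $W>0$ and let Assumption 3.3 hold. For an absolute constant $C$, Algorithm 1 with $\varepsilon=T^{-1/4}$ satisfies

$$
\mathrm{Reg}_T\le(2kN)^{Ck^2}\,T^{3/4}\sqrt{1+\mathrm{Est}_T}.
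$$

The exponent does not depend on $H$. The proof shows that a pattern need only guess $O(k^2)$ numbers, each to precision $w/4$, to bring the agent to any site that an optimal policy is likely to visit before the forecast goes wrong.

Fix $0<W\le1$, and consider the number of episodes needed to reach a small constant average regret. By Theorems 3.4 and 3.5, it is polynomial in $N$, and the best possible degree lies between $\Omega(1/W)$ and $O(1/W^2)$. We do not close this gap. The bounds suffice for an exact characterization.

**Corollary 3.6.** (Dichotomy) Fix $\nu$, and consider the noises $\sigma\zeta$ with $\zeta\sim\nu$ and $\sigma\in(0,1]$. The following are equivalent.

1. The support of $\nu$ is unbounded.
2. There are a polynomial $p$ and $\gamma<1$ with this property. For all $H,S,A,T,\sigma$, some blind agent with nested backups guarantees $\mathrm{Reg}_T\le p(H,S,A,1/\sigma,\mathrm{Est}_T)\,T^\gamma$ under Assumption 3.3.

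### 3.4 One-sided tendency on risk

Suppose now that there is no noise and reward is paid only in the last layer. We let the agent use the known range of returns.

A **score** is a monotone map from laws on $[0,1]$ to $[0,1]$, not necessarily normalized. It is **optimistic** if $\rho(Y)\ge\mathbb EY$ for all $Y$, and **pessimistic** if $\rho(Y)\le\mathbb EY$ for all $Y$. The clipped bonus $\min\{1,\mathbb EY+b\}$ with $b\ge0$ is optimistic. So is the largest mean over a total variation ball, while the smallest mean is pessimistic. Blind agents are defined as before, with scores in place of criteria.

**Theorem 3.7.** (Pitfall of Optimism) In this setting, with nested backups:

- (a) Let $A=512H^2+1$ and $S=1024H^2+1$. For every blind agent that uses only optimistic scores and every $T$, there are a model and a forecaster satisfying Assumption 3.3 with $\mathrm{Est}_T\le\log2$ and $\mathrm{Reg}_T\ge\frac1{16}\min\{T,16^H/8\}$.
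- (b) For all $H,S,A,T$, a blind agent that uses only pessimistic scores guarantees $\mathrm{Reg}_T\le T^{2/3}\big(1+7N^{3/2}\sqrt{\mathrm{Est}_T}\big)$ under Assumption 3.3.

A pessimist can make one site stand out by devaluing all its rivals. An optimist cannot make any site look better than a sure success.

### 3.5 One-step problems

Let $\mathrm{KL}_T$ be defined like $\mathrm{Est}_T$, with $\mathrm{KL}(M(\pi_t)\|\hat M_t(\pi_t))$ in place of $D^2$.

**Proposition 3.8.** Let $H=1$ and $W=0$, and let Assumption 3.3 hold. Evaluate action $a$ by $\mathrm{Ent}_{\lambda_a}$, where the $\lambda_a$ are fresh independent centered Cauchy variables of scale $\Delta\le1$. Then

$$
\mathrm{Reg}_T\le TA\Delta\big(3+\log(1/\Delta)\big)+9\,\mathrm{KL}_T/\Delta .
$$

For a finite class of contextual bandits, the Bayesian predictive has $\mathrm{KL}_T\le\log|\mathcal M|$. Tuning $\Delta$ gives $O(\sqrt{AT\log|\mathcal M|\log T})$, which matches the lower bound of [2] up to logarithms.

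All proofs are in Appendix A.

## 4 Hard Environments

This section builds the environments for the lower bounds. We report no simulations.

Both environments have *good* and *bad* states, together called *ordinary*, and start at a good state. Action $0$ at a good state *advances*. Every other site at an ordinary state *exits*.

In the last layer of the chain, exits pay $1/4$ or $3/4$ with equal probability. The advancing sites of that layer are the **key** sites, and they pay $\theta=3/4$.

The forecaster knows everything except $\theta$. It issues the Bayesian predictive for the uniform prior on $\theta\in\{1/4,3/4\}$. The usual mixture bound gives $\mathrm{Est}_T\le\mathrm{KL}_T\le\log2$. Until a key site is visited, it has the same forecast as an exit in its layer.

### 4.1 A wide chain with a ladder of sure payoffs

Set

$$
\eta=\frac1{10L},\qquad m=\lceil400L^3\log A\rceil,\qquad \kappa_h=\frac14+(L-h)W\le\frac12 .
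$$

Each layer has $m$ good states, $m$ bad states and a null state $\bot$. The null state pays nothing and leads to $\bot$, as do all sites after layer $L$. Layer $L$ pays as described above and leads to $\bot$. Layers $h<L$ behave as follows.

| Site | With probability $1-\eta$ | With probability $\eta$ |
|---|---|---|
| advance | reward $0$, uniform good state | reward $\frac12-\kappa_h$, then $\bot$ |
| exit | reward $0$, uniform bad state | reward $\frac12+\kappa_h$, then $\bot$ |

Because the layers are wide, a symmetric field treats the good and bad populations almost alike. The two sure payoffs absorb the remaining difference in both tails.

Always advancing earns at least $\frac34(1-\eta L)=0.675$. A policy that visits a key site with probability $q$ earns at most $\frac12+\frac q4+\frac{\eta L}2$. Hence

$$
J^*-J(\pi)\ge\frac18-\frac q4. \tag{1}
$$

### 4.2 A wide chain with many exits

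Set $\eta=1/(4H)$ and $m=512H^2$. The chain has length $H$ and actions $0,\dots,m$. Each layer has $m$ good states, bad states $b_1,\dots,b_m$, and an absorbing state $\top$ that pays $1$ in the last layer. Earlier layers pay nothing.

- Advancing leads to a uniform good state.
- Action $a\ge1$ at an ordinary state leads to $\top$ with probability $\eta$, and otherwise to $b_a$.
- Action $0$ at a bad state behaves like action $1$.

Always advancing earns $3/4$, and every policy earns at most $\frac12+\frac q4+\frac{\eta H}2$. So (1) holds here too.

## 5 Related Works

The closest negative results concern particular rules. Osband et al. [19] show that treating the return distribution as a posterior can lead to arbitrarily bad decisions. Dithering is exponentially slow on chains [20], and our environments descend from those chains. Cho et al. [6] demonstrate the bias of a variance bonus experimentally. We know of no earlier lower bound that covers all monotone criteria and lets perturbed values propagate.

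Provably efficient randomized or risk-seeking methods usually measure epistemic uncertainty. They use counts [17, 22] or ensembles [5]. Optimistic planning with regression oracles uses counterfactual counts [15]. Inverse gap weighting [1, 8] and E2D [9] need only a forecast, and they compute an exploration distribution from it. Their rates are much better than Theorem 3.5, whose purpose is to locate the boundary of what blind criteria can do.

Proposition 3.8 is a risk-based analogue of inverse gap weighting. Theorem 3.7(b) uses pessimism to implement the familiar device of planning to reach a chosen site [13, 14].

## 6 Conclusions

Blind randomization of a monotone risk criterion is nearly optimal in one-step problems, and it can be as slow as random actions in deep ones. The width of the reward noise decides which deep problems admit a polynomial guarantee. For terminal rewards and scores in the known range, the side of the risk attitude matters exponentially, and pessimism is the side that explores.

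These are worst-case statements about exact backups. They do not model the training of neural networks, and they do not contradict the Atari results of PQR. They also leave out non-monotone bonuses [16] and criteria learned separately for each state [23]. The exact degree between $1/W$ and $1/W^2$ remains open, as does the best power of $T$ for bounded noise.

## A Proof

### A.1 Technical Lemmas

We implement tie-breaking by giving each site an independent uniform priority.

**Lemma A.1.** Consider $n$ actions at one state, with exchangeable monotone scores. Suppose action $0$ has law $G$, and each other action $a$ has a law $B_a\succeq G$, all these laws being fixed. Then action $0$ is chosen only if it ranks first when all $n$ scores are evaluated at $G$. That event has probability $1/n$.

*Proof.* Replacing $B_a$ by $G$ cannot raise the score of a rival. After this replacement, the pairs (score, priority) are exchangeable and distinct. ∎

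The next lemma is the reflection argument of [10].

**Lemma A.2.** Take $2m$ exchangeable real random variables, of which a fixed half are called good and the rest bad. Let $0<\eta\le1$. With probability at least $1-e^{-\eta^2m/2}$, for all $y$,

$$
\#\{\text{good values}>y\}\le\#\{\text{bad values}>y\}+\eta m .
$$

*Proof.* Sort the values in decreasing order, breaking ties at random. Record $+1$ for good and $-1$ for bad. The partial sums form a uniform bridge of length $2m$, and each difference of counts is one of these sums. By reflection, the bridge reaches $i=\lceil\eta m\rceil$ with probability

$$
\binom{2m}{m+i}\Big/\binom{2m}{m}=\prod_{l=1}^i\Big(1-\frac i{m+l}\Big)\le e^{-i^2/(2m)} .\qquad∎
$$

**Lemma A.3.** Take either environment of Section 4. Suppose every symmetric field, applied to the initial forecast, visits a key site with probability at most $2/K$. Then for every blind agent, some relabeling of the environment gives $\mathrm{Reg}_T\ge\frac1{16}\min\{T,\lfloor K/8\rfloor\}$.

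*Proof.* Let $\tau$ be the first episode with a key visit, and let $T_0=\min\{T,\lfloor K/8\rfloor\}$. The initial forecast is used in all episodes up to and including $\tau$.

For a conditionally symmetric agent, $\mathbb P(\tau=t)\le2/K$ for every $t$.

Suppose instead that the fields are drawn in advance. Then $\mathbb P(\tau=t)$ is at most the probability that the $t$-th field, applied to the initial forecast, visits a key site. Uniformly relabeling the states in each layer and the actions at each state is equivalent to symmetrizing this field. So $\mathbb P(\tau=t)\le2/K$ on average over relabelings.

In both cases, some labeling has $\mathbb P(\tau\le T_0)\le1/4$. By (1), each of the first $T_0$ episodes then has expected regret at least $1/16$. ∎

For the upper bounds, fix $M$ and $\hat M$. Write $D_\pi=D(M(\pi),\hat M(\pi))$. Let $D_x$ be the Hellinger distance between the two laws of $(r+\zeta,s')$ at $x$. Let $d^\pi(x)$ and $\hat d^\pi(x)$ be the probabilities of visiting $x$. The following facts are standard [9].

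**Lemma A.4.**

1. $|J(\pi)-\hat J(\pi)|\le\sqrt{1+4H}\,D_\pi$. Without noise, the factor is $1$.
2. $\max\{d^\pi(x),\hat d^\pi(x)\}\,D_x^2\le2D_\pi^2$.
3. If an event has probabilities $\alpha$ under $M(\pi)$ and $\hat\alpha$ under $\hat M(\pi)$, then $\hat\alpha\le2\alpha+2D_\pi^2$.

*Proof.* Cauchy–Schwarz gives $|\mathbb E\phi-\hat{\mathbb E}\phi|\le D\,(2\mathbb E\phi^2+2\hat{\mathbb E}\phi^2)^{1/2}$. For part 1, let $\phi$ be the observed return minus $1/2$. Its second moment is at most $1/4+H$, or $1/4$ without noise.

For part 2, retain only whether $x$ is visited and what is observed there. Put $b=1-D_x^2/2\in[0,1]$. Data processing gives

$$
D_\pi^2\ge d+\hat d-2b\sqrt{d\hat d}\ge\max\{d,\hat d\}(1-b^2)\ge\max\{d,\hat d\}(1-b).
$$

Part 3 follows from $|\sqrt\alpha-\sqrt{\hat\alpha}|\le D_\pi$. ∎

Fix a deterministic policy $\pi^*$ that is optimal at every state of $M$. Let $p_x$ and $\hat p_x$ be the next-state laws, and put $\tilde p_x=\min\{p_x,\hat p_x\}$ pointwise. Let $\tilde d$ be the occupancy of $\pi^*$ under the substochastic kernel $\tilde p$, so that $\tilde d\le\hat d^{\pi^*}$. We use the following form of the simulation lemma [14].

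**Lemma A.5.** $\displaystyle J^*-\hat J^*\le4\sum_{x:\,Q^*(x)>0}\tilde d(x)D_x$.

*Proof.* Let $\hat v^{\pi^*}\ge0$ be the value of $\pi^*$ in $\hat M$. For $x=(s,\pi^*(s))$,

$$
v(s)-\hat v^{\pi^*}(s)\le e(x)+\tilde p_x\cdot(v-\hat v^{\pi^*}),\qquad e(x)=\mathbb E_xr-\hat{\mathbb E}_xr+(p_x-\tilde p_x)\cdot v .
$$

The mean rewards differ by at most $\sqrt5D_x$, by the argument of Lemma A.4(1). The last term of $e(x)$ is at most the total variation distance, and hence at most $D_x$. So $e(x)\le4D_x$. Also $e(x)\le\mathbb E_xr+p_x\cdot v=Q^*(x)$. Unroll the recursion and use $\hat J(\pi^*)\le\hat J^*$. ∎

### A.2 Proof of Theorem 3.4

**Case (b).** Use the environment of Section 4.1, its initial forecast, and a symmetric field. Let $G_h$ and $B_h$ be the laws of $r+\zeta+V(s')$ at an advancing site and at an exit in layer $h$. They depend only on the field in later layers.

*Step 1: the ladder brackets all ordinary values.* Let $[-w_-,w_+]$ be the convex hull of the support of $\nu$, so $W=w_-+w_+$. Let $z_h$ be the value of $\bot$ in layer $h$. A criterion stays within the hull of its argument, so

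$$
z_{h+1}-w_-\le z_h\le z_{h+1}+w_+ .
$$

Define $I_h=[z_{h+1}+\frac12-\kappa_h,\ z_{h+1}+\frac12+\kappa_h]$. We claim that $r+V(s')\in I_h$ for every forecast outcome from an ordinary state of layer $h$.

This holds for $h=L$. Suppose it holds for some $h\ge2$. Then every ordinary state $s$ of layer $h$ satisfies

$$
V(s)\in\big[z_{h+1}+\tfrac12-\kappa_h-w_-,\ z_{h+1}+\tfrac12+\kappa_h+w_+\big]\subseteq I_{h-1},
$$

because $\kappa_{h-1}=\kappa_h+W$. The two sure payoffs of layer $h-1$ give exactly the endpoints of $I_{h-1}$. This proves the claim.

*Step 2: dominance propagates backward.* Let $\mathcal D_h$ be the event $G_h\preceq B_h$. Since $G_L=B_L$, the event $\mathcal D_L$ always holds.

Condition on the field after layer $h\ge2$, and suppose $\mathcal D_h$ holds. For each ordinary state of layer $h$, put

$$
\psi(s)=\max_a\rho_{s,a}(B_h).
$$

These $2m$ variables are exchangeable. At bad states $V=\psi$, and at good states monotonicity gives $V\le\psi$.

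Let $F_g(y)$ and $F_b(y)$ be the fractions of good and bad states with $V>y$. By Lemma A.2, except with probability $e^{-\eta^2m/2}$, we have $F_g\le F_b+\eta$ everywhere.

Now compare $r+V(s')$ for the two kinds of site in layer $h-1$. Let $y$ lie in $I_{h-1}$, below its right endpoint. By Step 1,

$$
\mathbb P_{\rm advance}(r+V(s')>y)=(1-\eta)F_g(y)\le\eta+(1-\eta)F_b(y)=\mathbb P_{\rm exit}(r+V(s')>y).
$$

For smaller $y$ both probabilities are one, and for larger $y$ both are zero. Adding independent noise preserves dominance, so $\mathcal D_{h-1}$ holds.

Since $\eta^2m/2\ge2L\log A$, the probability that some $\mathcal D_h$ fails is at most $LA^{-2L}\le A^{-L}$.

*Step 3: each advance costs a factor $A$.* Draw in advance the good states $g_1,\dots,g_L$ that an always advancing agent would meet. They are independent of the field. A key visit requires $\pi(g_h)=0$ for every $h$.

Condition on $g_h$ and on everything in later layers. By Lemma A.1, the event $\mathcal D_h\cap\{\pi(g_h)=0\}$ has conditional probability at most $1/A$. Multiplying from layer $L$ down to layer $1$, all these events occur together with probability at most $A^{-L}$.

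With Step 2, a key visit has probability at most $2A^{-L}$. Lemma A.3 finishes the proof.

**Case (a).** Use the same environment with $L=H$ and $\eta=0$, so that there is no ladder. Inequality (1) still holds. Under the initial forecast, all sites at ordinary states of a layer have the same return distribution, whatever policy follows. Step 3 then applies with $G_h=B_h$, and Lemma A.3 again gives the result. ∎

### A.3 Proof of Theorem 3.5

The main step is that one pattern exposes the forecast error at any prescribed site.

**Lemma A.6.** Let Assumption 3.3 hold, and let $\tilde d(x^*)\ge\varepsilon/N$. There is a pattern whose greedy policy $\pi$, however ties are broken, satisfies

$$
D_\pi^2\ge\frac{\varepsilon}{32NS}\,(3kS)^{-13k}\,\tilde d(x^*)D_{x^*}^2 .
$$

*Proof.* Write $x^*=(s_n,\pi^*(s_n))$, with $s_n$ in layer $n$. Take the window

$$
h_0=\max\{1,n-13k\},\qquad h_1=\min\{H,n+4k\}.
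$$

In layer $h\in[h_0,h_1+1]$, let $U(s)$ and $U(x)$ denote $V(s)$ and $Q(x)$ increased by $(h_1+1-h)u$. This shift does not affect the greedy actions.

For a site $x$ in the window, let $\mathrm{lo}_x$ and $\mathrm{hi}_x$ be the smallest and largest values of $r+U(s')$ over forecast outcomes. Then $U(x)$ is the projection of $c_x$ onto an interval containing $[\mathrm{lo}_x,\mathrm{hi}_x+w]$. Therefore

$$
\min\{c_x,\ \mathrm{hi}_x+w\}\le U(x)\le\max\{c_x,\ \mathrm{lo}_x\}. \tag{2}
$$

By backward induction $U\ge0$. Hence $U(x)\le\mathrm{lo}_x$ at unmarked sites.

The Bellman equation of $M$ gives two facts. By Assumption 3.3, the outcomes they provide are also forecast outcomes.

- **(F1)** Every site at a state $s$ has a true outcome with $r+v(s')\le v(s)$.
- **(F2)** The site $(s,\pi^*(s))$ has a true outcome $(r,f(s))$ with $r+v(f(s))\ge v(s)$.

*Step 1: a path and a junction.* Split $\tilde d(x^*)$ first by the state in layer $h_0$, and then by the intermediate states. This gives a path $s_{h_0},\dots,s_n$, with sites $x_h=(s_h,\pi^*(s_h))$, such that

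$$
\tilde d(s_{h_0})\ge\frac{\varepsilon}{NS},\qquad
\tilde d(s_{h_0})\prod_{h=h_0}^{n-1}\tilde p_{x_h}(s_{h+1})\ge S^{-13k}\,\tilde d(x^*). \tag{3}
$$

Choose $r_h$ so that $(r_h,s_{h+1})$ is a forecast outcome of $x_h$. These rewards sum to at most one.

Let the *junction* $j\in[h_0,n]$ maximize $\sum_{i=h_0}^{h-1}r_i+v(s_h)+wh/4$ over $h$. Comparison with $h=n$ gives $n-j\le4k$. Comparison with $h\le j$ gives

$$
\sum_{i=h}^{j-1}r_i+v(s_j)+\frac w4(j-h)\ge v(s_h). \tag{4}
$$

*Step 2: forcing the actions from the junction onward.* Put

$$
\beta=\mathbf 1\{h_1<H\},\qquad \ell_h=\beta+\frac w2(h_1+1-h).
$$

Let $\mathcal F$ consist of $s_j,\dots,s_n$ and their iterates under $f$, up to layer $h_1$. It has at most $(4k+1)(8k+1)\le45k^2$ states. For $s\in\mathcal F$ in layer $h$, mark $(s,\pi^*(s))$. Give it as level the largest grid point not exceeding $v(s)+\ell_h$.

In layer $h_1+1$ we have $U\le v+\beta$. Backward induction using (2) and (F1) gives, for every state $s$ in a layer $h\in[j,h_1]$ and every action $a$,

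$$
\mathrm{lo}_{s,a}\le v(s)+\ell_h-\frac w2,\qquad U(s)\le v(s)+\ell_h. \tag{5}
$$

Define the deficit $\delta(s)=v(s)+\ell_h-U(s)$. In layer $h_1+1$ it is at most $2\beta$. For $s\in\mathcal F$ and its marked site $x$, (F2) gives

$$
\mathrm{hi}_x+w\ge v(s)+\ell_h+\frac w2-\delta(f(s)). \tag{6}
$$

By (2), it follows that $\delta(s)\le\max\{w/4,\ \delta(f(s))-w/2\}$.

Let $j\le h\le n$. Either $\beta=0$, or at least $4k$ steps separate $f(s_h)$ from layer $h_1+1$. In both cases $\delta(f(s_h))\le w/4$. Writing $c_h=c_{x_h}$, inequalities (2) and (6) give

$$
U(x_h)\ge c_h>v(s_h)+\ell_h-\frac w4 .
$$

The other sites at $s_h$ are unmarked, so by (5) they have smaller values. Thus $\pi(s_h)=\pi^*(s_h)$ for $j\le h\le n$.

*Step 3: leading the agent to the junction.* For $h=j-1,\dots,h_0$, mark $x_h$. Give it as level $c_h$ the largest grid point not exceeding $c_{h+1}+r_h+w$. Then

$$
c_h\ge c_{h+1}+w,\qquad c_h\ge c_{h+1}+r_h+\frac{3w}4. \tag{7}
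$$

Induction with (2) shows that $U(s_h)\ge U(x_h)\ge c_h$.

This completes a valid pattern. It marks at most $45k^2+13k\le60k^2$ sites. The levels of Step 2 are at most $6.5$, and those of Step 3 are at most $6.5+1+13<21$.

Call a state $s$ in a layer $h\in[h_0,j]$ **high** if $U(s)>v(s)+\ell_h-w/2$. By (5), the only high state in layer $j$ is $s_j$. Every earlier $s_h$ is high, because (7) and (4) give

$$
c_h>v(s_j)+\ell_j-\frac w4+\sum_{i=h}^{j-1}r_i+\frac{3w}4(j-h)\ge v(s_h)+\ell_h-\frac w4 .
$$

Consider a high state $s$ in a layer $h<j$, and follow $\pi$ in the *true* model. There are two cases.

- The chosen site is marked. Then it is $x_h$, and it leads to the high state $s_{h+1}$ with probability at least $\tilde p_{x_h}(s_{h+1})$.
- The chosen site is unmarked. Then every true outcome satisfies $r+U(s')\ge U(s)$. The nonnegative variable $r+v(s')$ has true mean at most $v(s)\le1$. By Markov's inequality, it is at most $v(s)+w/2$ with probability at least $w/3$. On that event $U(s')>v(s')+\ell_{h+1}-w/2$, so $s'$ is high.

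Combine this with Step 2. From every high state of layer $h_0$, the true probability of visiting $x^*$ is at least

$$
q=(3k)^{-13k}\prod_{h=h_0}^{n-1}\tilde p_{x_h}(s_{h+1}).
$$

*Step 4: entering the window.* Let $\hat\alpha$ be the forecast probability that $\pi$ is at a high state in layer $h_0$. We show that

$$
\hat\alpha\ge\frac{\varepsilon}{4NS}\,\tilde d(s_{h_0}). \tag{8}
$$

If $h_0=1$, then $s_{h_0}$ is the initial state and $\hat\alpha=1$.

Otherwise $j-h_0\ge9k$. Put $c=c_{h_0}$. The first inequality of (7) gives

$$
c\ge\ell_{h_0}-\frac w4+\frac w2(j-h_0)\ge\ell_{h_0}+4 .
$$

So in layer $h_0$, states that are not high have $U\le c-3$.

All levels in layers $h_0,\dots,j$ are at most $c$, and $U\le v+c$ in layer $j$ by (5). Backward induction with (2) and (F1) gives $U\le v+c\le c+1$ throughout layer $h_0$.

Before the window, every site uses the same entropic criterion. The noise adds the same constant to all sites of a layer. Hence $\pi$ maximizes $\hat{\mathbb E}\exp(\lambda(R+U))$, where $R\in[0,1]$ is the noise-free reward collected before layer $h_0$ and $U$ is evaluated at the state reached there. Comparing $\pi$ with $\pi^*$,

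$$
\tilde d(s_{h_0})\,e^{\lambda c}\le\hat\alpha\,e^{\lambda(c+2)}+e^{\lambda(c-2)} .
$$

By (3), $e^{-2\lambda}=\varepsilon/(2NS)\le\tilde d(s_{h_0})/2$. This proves (8).

*Step 5: the error is observed.* Let $\alpha$ be the true probability of a high state in layer $h_0$. Step 3 gives $d^\pi(x^*)\ge\alpha q$. By Lemma A.4 and $qD_{x^*}^2\le2$,

$$
\hat\alpha\,qD_{x^*}^2\le2\alpha qD_{x^*}^2+4D_\pi^2\le8D_\pi^2 .
$$

Substituting (8) and (3) proves the lemma. ∎

*Proof of Theorem 3.5.* There are at most $H^2(1+85kN)^{60k^2}$ patterns. Let $\Gamma$ be this number multiplied by $32NS(3kS)^{13k}$, so that $\Gamma=(2kN)^{O(k^2)}$.

Fix an episode, condition on the past, and put $\mathcal I=\mathbb ED_\pi^2$. The algorithm draws a pattern with probability $\varepsilon$. Lemma A.6 therefore gives $\tilde d(x)D_x^2\le\Gamma\mathcal I/\varepsilon^2$ whenever $\tilde d(x)\ge\varepsilon/N$. The remaining sites have total $\tilde d$-mass at most $\varepsilon$, and $D_x\le\sqrt2$. By Lemma A.5,

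$$
J^*-\hat J^*\le6\varepsilon+4N\sqrt{\Gamma\mathcal I}/\varepsilon .
$$

With probability at least $1-\varepsilon$ the policy is optimal for $\hat M$, so $\mathbb E[\hat J^*-\hat J(\pi)]\le\varepsilon$. Lemma A.4 gives $\mathbb E[\hat J(\pi)-J(\pi)]\le\sqrt{5H\mathcal I}$.

Add these three bounds, sum over episodes, and apply Cauchy–Schwarz:

$$
\mathrm{Reg}_T\le7\varepsilon T+7N\sqrt{\Gamma\,T\,\mathrm{Est}_T}/\varepsilon .
$$

Taking $\varepsilon=T^{-1/4}$ gives the theorem. ∎

### A.4 Proof of Corollary 3.6

If $\nu$ is unbounded, Theorem 3.5 applies with $k=1$ at every scale $\sigma$.

If its width $W$ is finite, take $A=2$ and $\sigma=1/(1+4HW)$. Theorem 3.4(b) then has $L=H$. At $T=2^{H-3}$ it gives $\mathrm{Reg}_T\ge T/16$, with $S=O(H^3)$, $1/\sigma=O(H)$ and $\mathrm{Est}_T\le\log2$. For large $H$ this contradicts statement 2. ∎

### A.5 Proof of Theorem 3.7

**Part (a).** Use the environment of Section 4.2, its initial forecast, and a symmetric field of optimistic scores. All values are at most one, and optimism gives $V(\top)=1$ in every layer.

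In layer $h$, let $G_h$ be the law of $r+V(s')$ when advancing. Let $B_{h,a}$ be its law under action $a\ge1$ at an ordinary state. Let $\mathcal D_h$ be the event that $G_h\preceq B_{h,a}$ for at least $16H$ actions $a$. The event $\mathcal D_H$ always holds.

Condition on the layers after $h\ge2$, suppose $\mathcal D_h$ holds, and fix $16H$ such actions. We use two estimates.

1. Apply Lemma A.1 to these actions and action $0$. Its events at different good states are independent, because the field is invariant under separate permutations at each state. So the number of advancing good states is at most a binomial variable of mean at most $m/(16H)=32H$. By Chernoff's bound, it exceeds $64H$ with probability at most $e^{-32H/3}$.
2. The variables $\psi(s)=\max_{a\ge1}\rho_{s,a}(B_{h,a})$ are exchangeable over ordinary states. Rank the states by $\psi$, breaking ties at random. By Hoeffding's inequality for sampling without replacement [11], the top $64H$ states include fewer than $16H$ bad states with probability at most $e^{-8H}$.

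Suppose neither exception occurs, and let $b_a$ be a bad state among the top $64H$. We have $V(b_a)\ge\psi(b_a)$, while $V=\psi$ at good states that do not advance. So a good state with $V>V(b_a)$ either advances or is among the top $64H$. There are at most $128H=\eta m$ such states. Hence

$$
G_{h-1}\preceq\eta\,\delta_1+(1-\eta)\,\delta_{V(b_a)}=B_{h-1,a},
$$

where $\delta_y$ is the point mass at $y$. This holds for at least $16H$ actions $a$, so $\mathcal D_{h-1}$ holds.

Arguing as in Step 3 of Section A.2, a key visit has probability at most

$$
(16H)^{-H}+2He^{-8H}\le2\cdot16^{-H}.
$$

Lemma A.3 gives the claim.

**Part (b).** With probability $1-\varepsilon$, use the mean everywhere. Otherwise draw a uniform site $X$. Give the score $0$ to all other sites in its layer, and use the mean at every remaining site. All these scores are monotone and pessimistic.

In the second case, the greedy policy maximizes $\hat d^\pi(X)\hat Q^*(X)$. If $Q^*(X)>0$, then Assumption 3.3 gives $\hat Q^*(X)>0$, and so $\hat d^\pi(X)\ge\tilde d(X)$.

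Put $\mathcal I=\mathbb ED_\pi^2$. Lemma A.4 gives $\tilde d(x)D_x^2\le2N\mathcal I/\varepsilon$ for every $x$ with $Q^*(x)>0$. The measure $\tilde d$ has total mass at most $H$ and charges at most $HS$ sites. By Lemma A.5 and Cauchy–Schwarz,

$$
J^*-\hat J^*\le4\sqrt{2H^2SN\,\mathcal I/\varepsilon}.
$$

As in Section A.3, the other two terms of the regret contribute at most $\varepsilon+\sqrt{\mathcal I}$. Summing over episodes,

$$
\mathrm{Reg}_T\le\varepsilon T+7N^{3/2}\sqrt{T\,\mathrm{Est}_T/\varepsilon}.
$$

Take $\varepsilon=T^{-1/3}$. ∎

### A.6 Proof of Proposition 3.8

Fix a round. Let $K$ be the expected KL divergence at the chosen action. Hoeffding's lemma puts each index within $|\lambda_a|/8$ of the forecast mean. Also $\mathbb P(|\lambda_a|>z)\le\Delta/z$. Hence

$$
\mathbb E[\hat J^*-\hat J(\pi)]\le\sum_a\mathbb E\min\{1,|\lambda_a|\}\le A\Delta\big(1+\log(1/\Delta)\big).
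$$

Pinsker's inequality gives $\mathbb E[\hat J(\pi)-J(\pi)]\le\sqrt{K/2}\le\Delta+K/\Delta$.

It remains to bound $g=J^*-\hat J^*-A\Delta/4$, which we may assume is positive. Let $a^*$ be optimal, and put $\kappa=\mathrm{KL}(P_{a^*}\|\hat P_{a^*})<\infty$.

If $\kappa<\Delta g$, Pinsker's inequality gives $g^2\le\kappa/2$, and so $g\le\Delta/2$.

Suppose $\kappa\ge\Delta g$. With probability at least $1/2$, all other actions have $|\lambda_a|\le2A\Delta$. Their indices are then at most $\hat J^*+A\Delta/4=J^*-g$. For $\lambda_{a^*}>0$, the Donsker–Varadhan inequality bounds the index of $a^*$ below by $J^*-\kappa/\lambda_{a^*}$. So $a^*$ wins if, in addition, $\lambda_{a^*}>\kappa/g$. This independent event has probability

$$
\frac1\pi\arctan\frac{\Delta g}{\kappa}\ge\frac{\Delta g}{4\kappa}.
$$

Thus $K\ge\kappa\cdot\Delta g/(8\kappa)$, which gives $g\le8K/\Delta$.

Adding the bounds, the expected regret of the round is at most $A\Delta(3+\log(1/\Delta))+9K/\Delta$. Summing over rounds completes the proof. ∎
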